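\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\ind}{\mathbf 1_{\{t\ge 2\}}}

\begin{document}

\title{On the Generalization Error of Differentially Private Algorithms via Telescoping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Shiu, Wang and G\"und\"uz (2026) bounded the mutual information and the maximal leakage between $N$ samples from a finite alphabet $\mathcal Z$ and the output of a permutation-invariant, $\varepsilon$-differentially private algorithm. Their proofs cover the set of types by grids and, for mutual information, analyze mixtures over representative datasets. We prove all five of their theorems by a shorter argument that needs neither step. A telescoping sum and an induction on the alphabet bound both measures by $(|\mathcal Z|-1)\log(1+N\tanh(\varepsilon/2))$, and the same telescoping sum yields their refined bounds. The resulting generalization guarantees are at least as strong as the original ones in every parameter regime.
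\end{abstract}

\begin{IEEEkeywords}
Differential privacy, generalization error, maximal leakage, mutual information, Shtarkov sum.
\end{IEEEkeywords}

\section{Introduction}

Consider a learning algorithm $P_{W|S}$ that receives a dataset $S=(Z_1,\dots,Z_N)$, drawn i.i.d.\ from a distribution $P_Z$ on a finite alphabet $\mathcal Z$, and returns a random hypothesis $W$ in a discrete set $\mathcal W$. For a loss function $\ell$, the amount by which it overfits is the \emph{generalization error}
\[
\mathrm{gen}(W,S):=\mathbf E_{Z\sim P_Z}[\ell(W,Z)]-\frac1N\sum_{i=1}^N\ell(W,Z_i).
\]
Suppose that $\ell(w,Z)$ is $\sigma$-sub-Gaussian for each $w$. Then mutual information controls this error on average~\cite{russo,xu}, and maximal leakage~\cite{issa} controls its tails~\cite{esposito}:
\begin{align}
\big|\mathbf E[\mathrm{gen}(W,S)]\big|&\le\sqrt{2\sigma^2I(S;W)/N},\label{eq:genMI}\\
\mathbf P\big(|\mathrm{gen}(W,S)|\ge\eta\big)&\le2\exp\Big(\mathcal L(S\to W)-\frac{N\eta^2}{2\sigma^2}\Big),\qquad \eta\in(0,1).\label{eq:genML}
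\end{align}

Differential privacy~\cite{dwork} limits both measures. For general private algorithms, the leakage bounds of~\cite{barthe,alvim} grow linearly in $N$. For permutation-invariant ones, Rodr\'iguez-G\'alvez, Bassi and Skoglund~\cite{rbs} obtained logarithmic mutual information bounds by covering the types with a grid and mixing the output distributions of one dataset per cell. Liu, Shiu, Wang and G\"und\"uz sharpened these bounds by accounting for the overlap between the mixture components~\cite[Theorems~4--6]{liu}, and also bounded maximal leakage~\cite[Theorems~7 and~8]{liu}. The quantum extension in~\cite{dasgupta} uses grid coverings as well.

Our contribution is a simpler proof of all five theorems of~\cite{liu}. It rests on the elementary fact that twice the maximum of a finite sequence is at most the sum of its two end values and its total variation. This fact replaces the grids, the representatives, the cell counts and the mixture lemmas, and it leaves no mesh size to optimize. Section~\ref{sec:MI} derives the mutual information bounds. Section~\ref{sec:ML} reads the maximal leakage bounds off the same estimate. The only outside estimate we need is Hoeffding's inequality, and only for~\cite[Theorem~6]{liu}.

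\subsection*{Notation}
Logarithms are natural, and $P(w|s)$ abbreviates $P_{W|S}(w|s)$. We write
\[
m:=|\mathcal Z|,\qquad k:=m-1,\qquad
\tau:=\tanh\frac\varepsilon2=\frac{e^\varepsilon-1}{e^\varepsilon+1}\le\min\Big\{1,\frac\varepsilon2\Big\}.
\]
Unless stated otherwise, $m\ge2$, $N\ge1$ and $0\le\varepsilon<\infty$.

\section{Preliminaries}

\subsection{Method of Types}
The \emph{type} of $s\in\mathcal Z^N$ is its empirical distribution. There are $\binom{N+k}{k}$ types. As in~\cite{rbs,liu}, every algorithm below is \emph{permutation-invariant}, which means that $P_{W|S=s}$ is determined by the type of $s$.

\subsection{Differential Privacy}

\begin{definition}
Two datasets are \emph{neighbors} if they differ in at most one entry. An algorithm is \emph{$\varepsilon$-DP} if $P(w|s)\le e^\varepsilon P(w|s')$ for all $w$ and all neighbors $s,s'$. By convention, every algorithm is $\infty$-DP, with $\tau=1$.
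\end{definition}

Under permutation invariance, this is the same as privacy with respect to the dataset distance of~\cite{rbs,liu}. We extend the neighbor relation to sets.

\begin{definition}
Two nonempty sets of datasets are \emph{adjacent} if each member of either set has a neighbor in the other.
\end{definition}

\subsection{Shtarkov Sums}
For a nonempty set $\mathcal U\subseteq\mathcal Z^N$, the \emph{Shtarkov sum} and the \emph{normalized maximum likelihood} distribution from universal coding~\cite{shtarkov} are
\[
M(\mathcal U):=\sum_{w}\max_{s\in\mathcal U}P(w|s),\qquad
Q_{\mathcal U}(w):=\frac{\max_{s\in\mathcal U}P(w|s)}{M(\mathcal U)}.
\]
Here $1\le M(\mathcal U)\le|\mathcal U|$. For $s\in\mathcal U$ we have $P(w|s)\le M(\mathcal U)Q_{\mathcal U}(w)$, and therefore
\begin{equation}
\KL(P_{W|S=s}\|Q_{\mathcal U})\le\log M(\mathcal U).\label{eq:nml}
\end{equation}

\section{Mutual Information Bounds}\label{sec:MI}

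A bound on relative entropy gives one on mutual information, because every distribution $Q_W$ satisfies
\begin{equation}
I(S;W)\le I(S;W)+\KL(P_W\|Q_W)=\mathbf E_{s\sim P_S}\big[\KL(P_{W|S=s}\|Q_W)\big].\label{eq:golden}
\end{equation}
We begin by stating the bounds to be reproved.

\begin{proposition}[Theorems 4, 5 and 6 of~\cite{liu}]\label{prop:liu}
For every $\varepsilon$-DP algorithm there is a distribution $Q_W$ such that, for all $s\in\mathcal Z^N$ and all $t\in\{1,\dots,N\}$,
\begin{align}
\KL(P_{W|S=s}\|Q_W)&\le\frac{k\varepsilon N}{t}+k\log t-\ind\log\big(1+e^{-\varepsilon N}\big),\label{eq:liu4}\\
\KL(P_{W|S=s}\|Q_W)&\le\frac{k\varepsilon N}{t}+k\log\Big(t+\frac{k-1}{2}\Big)-\log k!
-\ind\log\big(1+e^{-\varepsilon(\lceil N/t\rceil+1)}\big).\label{eq:liu5}
\end{align}
Moreover, with $R:=\sqrt{N\log N}$, every integer $1\le t\le2R$ satisfies
\begin{equation}
I(S;W)\le\frac{m\varepsilon R}{t}+\frac{2m\varepsilon}{N}
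+\ind\Big[\min\{m\log t,\log(mt^{k})\}-\log\big(1+e^{-\varepsilon(\lceil2R/t\rceil+1)}\big)\Big].\label{eq:liu6}
\end{equation}
\end{proposition}

Note that we require a single $Q_W$ to work for all $s$ and $t$. Our tool is the following lemma.

\begin{lemma}\label{lem:tel}
Consider an $\varepsilon$-DP algorithm with $\varepsilon\in[0,\infty]$. Let $\mathcal U_0,\dots,\mathcal U_L$, $L\ge0$, be nonempty sets of datasets, each adjacent to the next. If $M(\mathcal U_n)\le b_n$ for all $n$, and $b_0\le b_L$, then
\[
M(\mathcal U_0\cup\dots\cup\mathcal U_L)\le b_L+\tau\sum_{n=0}^{L-1}b_n.
\]
\end{lemma}

The proof is in Appendix~\ref{app:tel}. In words, privacy discounts all terms but one of the union bound by the factor $\tau$. Applying the lemma once per symbol gives the main estimate.

\begin{theorem}\label{thm:main}
Every $\varepsilon$-DP algorithm with $\varepsilon\in[0,\infty]$ satisfies
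\begin{equation}
M(\mathcal Z^N)\le C_k(N):=\sum_{j=0}^k\binom kj\binom Nj\tau^j\le(1+N\tau)^k.\label{eq:main}
\end{equation}
Hence $Q_W:=Q_{\mathcal Z^N}$ satisfies $\KL(P_{W|S=s}\|Q_W)\le\log C_k(N)$ for all $s$.
\end{theorem}

\begin{proof}[Proof sketch]
Group the datasets by how often a fixed symbol occurs. Consecutive groups are adjacent, and each group is an instance of the same problem with one symbol fewer. By Lemma~\ref{lem:tel}, each additional symbol costs a factor of at most $1+N\tau$. Keeping track of the number of remaining samples gives $C_k(N)$.
\end{proof}

Appendix~\ref{app:main} gives the full proof. The parameter $t$ of Proposition~\ref{prop:liu} enters only when we compare formulas, which is done in Appendix~\ref{app:compare}.

\begin{corollary}\label{cor:compare}
For an $\varepsilon$-DP algorithm, all $s$ and all integers $t\ge1$,
\begin{equation}
\KL(P_{W|S=s}\|Q_{\mathcal Z^N})\le\log C_k(N)\le\frac{k\varepsilon N}{t}+\log\binom{t+k-1}{k}-\ind\log2.\label{eq:compare}
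\end{equation}
In particular, \eqref{eq:liu4} and \eqref{eq:liu5} hold.
\end{corollary}

\begin{remark}
For~\eqref{eq:liu4} alone, the bound $(1+N\tau)^k$ is enough. Indeed, $1+N\varepsilon/2$ is at most $e^{\varepsilon N}$, and it is at most $\frac t2e^{\varepsilon N/t}$ when $t\ge2$.
\end{remark}

For~\eqref{eq:liu6} we set aside the atypical datasets, an idea due to~\cite[Proposition~4]{rbs}, and apply Lemma~\ref{lem:tel} to the rest.

\begin{theorem}\label{thm:typ}
For $N\ge2$, every $\varepsilon$-DP algorithm satisfies
\begin{equation}
I(S;W)\le k\log\big(1+\varepsilon\sqrt{N\log N}\big)+\frac{2k\varepsilon}{N}.\label{eq:typ}
\end{equation}
In particular, \eqref{eq:liu6} holds.
\end{theorem}

The proof is in Appendix~\ref{app:typ}. For $N=1$ there is no admissible $t$ in~\eqref{eq:liu6}, so Corollary~\ref{cor:compare} and Theorem~\ref{thm:typ} together establish Proposition~\ref{prop:liu}.

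\section{Maximal Leakage Bounds}\label{sec:ML}

Maximal leakage is the logarithm of a Shtarkov sum, so it needs no separate argument.

\begin{definition}[see~\cite{issa}]
The \emph{maximal leakage} from $S$ to $W$ is $\mathcal L(S\to W):=\log M(\operatorname{supp}P_S)$.
\end{definition}

Since $M(\operatorname{supp}P_S)\le M(\mathcal Z^N)$, Theorem~\ref{thm:main} gives
\begin{equation}
\mathcal L(S\to W)\le\log C_k(N)\le k\log(1+N\tau).\label{eq:ML}
\end{equation}

\subsection{General Algorithms}
Taking $\tau=1$ in~\eqref{eq:ML} and using Vandermonde's identity, we recover~\cite[Theorem~7]{liu}, with the exact number of types as the intermediate bound.

\begin{corollary}
Every permutation-invariant algorithm satisfies
\[
\mathcal L(S\to W)\le\log\binom{N+k}{k}\le(|\mathcal Z|-1)\log(N+1).
\]
\end{corollary}

\subsection{Differentially Private Algorithms}
Using $\tau\le\varepsilon/2$ in~\eqref{eq:ML}, we obtain the following.

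\begin{corollary}\label{cor:ML}
Every $\varepsilon$-DP algorithm satisfies
\[
\mathcal L(S\to W)\le(|\mathcal Z|-1)\log\Big(1+\frac{N\varepsilon}{2}\Big)\le(|\mathcal Z|-1)\log\big(e(N\varepsilon+1)\big).
\]
\end{corollary}

The outer inequality is~\cite[Theorem~8]{liu}, stated there for $1/N<\varepsilon\le1$. The middle expression is smaller by at least $|\mathcal Z|-1$ nats. For example, when $N=10^3$, $|\mathcal Z|=2$ and $\varepsilon=0.1$, the bound drops from about $5.62$ to about $3.93$.

By~\eqref{eq:compare} and~\eqref{eq:ML}, the right side of~\eqref{eq:liu5} also bounds maximal leakage. This is one of the extensions left for future work in~\cite{liu}.

\begin{remark}
For $|\mathcal Z|=2$ and $P_Z$ of full support, \eqref{eq:ML} is tight. Let $\varepsilon>0$, add integer noise with mass function $j\mapsto\tau e^{-\varepsilon|j|}$ to the count of one symbol, and clip the result to $[0,N]$. The output equals the count with probability $\tau$ at the $N-1$ interior values and $(1+\tau)/2$ at the two ends, so $M(\mathcal Z^N)\ge1+N\tau$. This binary value is not new, as it follows from the universal optimality of the geometric mechanism~\cite{ghosh}. See also~\cite{fernandes} for leakage under metric privacy.
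\end{remark}

\section{Concluding Remarks}

We have derived the mutual information and maximal leakage theorems of~\cite{liu} from one telescoping inequality. Through~\eqref{eq:genMI} and~\eqref{eq:genML}, Theorem~\ref{thm:main} yields
\[
\big|\mathbf E[\mathrm{gen}(W,S)]\big|\le\sqrt{\frac{2\sigma^2\log C_k(N)}{N}},\qquad
\mathbf P\big(|\mathrm{gen}(W,S)|\ge\eta\big)\le2C_k(N)\,e^{-N\eta^2/(2\sigma^2)}.
\]
We do not determine the largest possible leakage when $|\mathcal Z|\ge3$ and $0<\varepsilon<\infty$.

\appendices

\section{Proof of Lemma~\ref{lem:tel}}\label{app:tel}

\begin{proof}
Fix $w$ and let $f_n:=\max_{s\in\mathcal U_n}P(w|s)$. A maximizer in either of $\mathcal U_{n-1},\mathcal U_n$ has a neighbor in the other, so $f_n\le e^\varepsilon f_{n-1}$ and $f_{n-1}\le e^\varepsilon f_n$. Equivalently, $|f_n-f_{n-1}|\le\tau(f_n+f_{n-1})$, and this form holds trivially when $\varepsilon=\infty$. Telescoping from both ends of the sequence to its largest term gives
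\[
2\max_nf_n\le f_0+f_L+\sum_{n=1}^L|f_n-f_{n-1}|\le f_0+f_L+\tau\sum_{n=1}^L(f_n+f_{n-1}).
\]
Summing over $w$, we get
\[
2M\Big(\bigcup_n\mathcal U_n\Big)\le b_0+b_L+\tau\sum_{n=1}^L(b_n+b_{n-1})
=2b_L+2\tau\sum_{n=0}^{L-1}b_n-(1-\tau)(b_L-b_0).
\]
The subtracted term is nonnegative, which proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
We show $M(\mathcal Z^N)\le C_k(N)$ for all $N\ge0$ by induction on $k\ge0$. For $k=0$ there is one dataset, and both sides equal $1$.

Let $k\ge1$ and fix $a\in\mathcal Z$. For $0\le n\le N$, let $\mathcal U_n$ consist of the datasets with exactly $n$ entries different from $a$. Changing one entry to or from $a$ shows that consecutive sets are adjacent.

Padding a dataset in $(\mathcal Z\setminus\{a\})^n$ with $N-n$ copies of $a$ and then running $P_{W|S}$ is again a permutation-invariant $\varepsilon$-DP algorithm. Every member of $\mathcal U_n$ is a permutation of such a padded dataset, so the induction hypothesis gives $M(\mathcal U_n)\le C_{k-1}(n)$. Since $C_{k-1}(0)=1\le C_{k-1}(N)$, Lemma~\ref{lem:tel} yields
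\[
M(\mathcal Z^N)\le C_{k-1}(N)+\tau\sum_{n=0}^{N-1}C_{k-1}(n)
\stackrel{(a)}=\sum_{j=0}^{k-1}\binom{k-1}{j}\bigg[\binom Nj\tau^j+\binom N{j+1}\tau^{j+1}\bigg]
\stackrel{(b)}=C_k(N),
\]
where $(a)$ uses $\sum_{n<N}\binom nj=\binom N{j+1}$ and $(b)$ is Pascal's rule.

The second inequality in~\eqref{eq:main} follows from $\binom Nj\le N^j$, and the relative entropy bound follows from~\eqref{eq:nml}.
\end{proof}

\section{Proof of Corollary~\ref{cor:compare}}\label{app:compare}

\begin{proof}
Put $v:=\varepsilon N/t$ and $B:=\binom{t+k-1}{k}=\prod_{i=1}^k\frac{t+i-1}{i}$. The $i$-th factor lies between $\max\{1,t/i\}$ and $t$, so $t^j/j!\le B\le t^k$ for $1\le j\le k$. For these $j$,
\[
\binom Nj\tau^j\le\frac{(N\varepsilon/2)^j}{j!}=\frac{t^j}{j!}\cdot\frac{v^j}{2^j}\le\frac B2\,v^j.
\]
Hence $C_k(N)\le\max\{1,B/2\}(1+v)^k\le\max\{1,B/2\}\,e^{kv}$. This is~\eqref{eq:compare}, since $B=1$ for $t=1$ and $B\ge2$ for $t\ge2$.

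The logarithms multiplying $\ind$ in~\eqref{eq:liu4} and~\eqref{eq:liu5} are at most $\log2$. Thus~\eqref{eq:liu4} follows from $B\le t^k$, and~\eqref{eq:liu5} follows from the AM--GM inequality $k!\,B\le\big(t+\frac{k-1}{2}\big)^k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:typ}}\label{app:typ}

\begin{proof}
Label $\mathcal Z=\{0,\dots,k\}$. For $s=(z_1,\dots,z_N)$ and $x\in\mathbb Z^k$, define $X(s)\in\mathbb Z^k$ and $u(x)\in\mathcal Z^N$ by
\[
X_a(s):=|\{i:z_i\ge a\}|\quad(1\le a\le k),\qquad
u_i(x):=|\{a:x_a\ge i\}|\quad(1\le i\le N).
\]
This is the usual conjugation of partitions. The dataset $u(X(s))$ is $s$ sorted in nonincreasing order, because for sorted $s$ we have $X_a(s)\ge i$ exactly when $z_i\ge a$. Also, changing one coordinate of $x$ by $1$ changes at most one entry of $u(x)$.

Let $R:=\sqrt{N\log N}>1$, and let $\mathcal B$ be the nonempty box of all $x\in\mathbb Z^k$ with $|x_a-\mathbf E[X_a(S)]|\le R$ for every $a$. Slicing along one coordinate splits it into at most $2R+1$ boxes of one dimension less, and consecutive slices have adjacent images under $u$. A single dataset has $M=1$. Applying Lemma~\ref{lem:tel} with constant $b_n$, once per coordinate, therefore gives
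\[
M(u(\mathcal B))\le(1+2R\tau)^k\le(1+\varepsilon R)^k.
\]

Let $Q_W:=Q_{u(\mathcal B)}$. If $X(s)\in\mathcal B$, then $P(w|s)\le(1+\varepsilon R)^kQ_W(w)$ by permutation invariance. Any other $s$ differs from a member of $u(\mathcal B)$ in at most $N$ entries, so it satisfies the same inequality with an extra factor $e^{\varepsilon N}$.

Each $X_a(S)$ is a sum of $N$ independent indicators, so Hoeffding's inequality~\cite{hoeffding} gives
\[
\mathbf P\big(|X_a(S)-\mathbf E[X_a(S)]|>R\big)\le2e^{-2R^2/N}=2/N^2.
\]
By~\eqref{eq:golden} and a union bound over $a$,
\[
I(S;W)\le k\log(1+\varepsilon R)+\varepsilon N\,\mathbf P(X(S)\notin\mathcal B)\le k\log(1+\varepsilon R)+\frac{2k\varepsilon}{N},
\]
which is~\eqref{eq:typ}.

Finally, $1+\varepsilon R\le te^{\varepsilon R/t}$ for $t\ge1$, so $I(S;W)\le k\varepsilon R/t+2k\varepsilon/N+k\log t$. For $t=1$ the last term vanishes. For $t\ge2$, the bracket in~\eqref{eq:liu6} is at least $k\log t+\log\min\{t,m\}-\log2\ge k\log t$. Since $k<m$, \eqref{eq:liu6} follows.
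\end{proof}

\end{document}
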